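# The Finite-Time Cost of Malicious Agents in Multi-Agent Bandits Over Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ honest agents who play the same $K$-armed bandit and gossip over a graph that also contains malicious agents. Vial, Shakkottai, and Srikant showed that agent $i$ can achieve regret $O((K/n+d_{\rm mal}(i))\log(T)/\Delta)$, where $d_{\rm mal}(i)$ counts its malicious neighbors and $\Delta$ is the arm gap. Their bound also has an additive term exceeding $(K/\Delta)^2$, so it beats playing alone only at exponentially long horizons.

Suppose every honest agent has at most $d$ malicious neighbors, where $1\le d\le K$, and let $W_\star=K/n+\sqrt{Kd}$. In the same communication model, with public randomness, we reduce the additive term to $\tilde O(W_\star/\Delta)$ plus a communication cost independent of $\Delta$ and $T$. We also lower the coefficient of $\log T$. The same algorithm has gap-free regret $\tilde O(\sqrt{W_\star T})$ plus that cost. We prove a matching lower bound, which holds even with unlimited communication and for an agent who has no malicious neighbor.

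## 1 Introduction

A group of agents facing one bandit problem can divide the work of exploration. We ask how much of this gain survives, at a finite horizon, when the network is arbitrary and some of its members lie. We first recall what is known without liars and with them.

### 1.1 Fully cooperative multi-agent bandits

In the gossip algorithms of [3, 12, 13], each agent explores a *sticky set* of $S\approx K/n$ arms and occasionally asks a neighbor for an arm. The resulting regret is roughly $(K/n)\log(T)/\Delta$ for large $T$. If agents communicate at every step, regret $\tilde O(\sqrt{KT/n}+K)$ is attainable on every connected graph [2]. Thus $n$ agents gain a full factor of $n$, whatever the graph.

### 1.2 Robust multi-agent bandits

Vial, Shakkottai, and Srikant added malicious agents to the gossip model, first on the complete graph [15] and then on any graph whose honest part is connected [16]. With communication at times $\lceil j^\beta\rceil$, Theorem 2 of [16] gives

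$$R_T^{(i)}=O\Big(\frac{(S+d_{\rm mal}(i))\log T}{\Delta}\Big)+\tilde O\Big(\frac{K^2}{\Delta^2}+\Big(\frac S{\Delta^2}\Big)^{\frac\beta{\beta-1}}+nK^2S+\cdots\Big).\tag{1}$$

The omitted terms include a power of the maximum degree and the spreading time of a rumor.

### 1.3 Objective and challenges

The right side of (1) exceeds the single-agent regret $K\log(T)/\Delta$ until $\log T\gtrsim K/\Delta$. For $\beta=2$, the gap-free bound it implies grows as $T^{4/5}$. Our objective is to find the correct additive term and the minimax regret.

There are two obstacles. First, an agent needs about $\Delta^{-2}$ pulls to check a recommendation, and this delay recurs at every hop. Second, a check is only approximate. At each hop, a malicious neighbor can substitute a slightly worse arm, and these losses add up along a path. We show that the second obstacle can be removed and that the first cannot.

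### 1.4 Our contributions

**Regret upper bound:** Our algorithm satisfies both

$$R_T^{(i)}=O\Big(\frac{(S+d_{\rm mal}(i))\log T}{\Delta}\Big)+\tilde O\Big(\frac{S+W_\star}{\Delta}\Big)\quad\text{and}\quad R_T^{(i)}=\tilde O\big(\sqrt{(S+W_\star)T}\big),$$

up to a communication cost (Theorem 2 and Corollary 1). Its coefficient of $\log T$ is smaller than that of [16] for every parameter choice allowed there. In the sparse regime highlighted in [16], where $K=\Theta(n)$, degrees are bounded, and $\beta=2$, the whole additive term falls from $\tilde O(K^2/\Delta^2+\Delta^{-4}+K^3)$ to $\tilde O(\sqrt K/\Delta+K)$.

**Regret lower bound:** No algorithm can replace $W_\star$ by a smaller quantity, up to logarithms (Theorem 1). With $d=2$, a set of $\tilde O(\sqrt K)$ malicious agents forces regret $\tilde\Omega(K^{1/4}\sqrt T)$, however many honest agents there are.

**Summary:** The minimax regret over connected graphs is $\tilde\Theta\big(\sqrt{(K/n+\sqrt{Kd})T}\big)$. The harm done by malicious agents is local as $T\to\infty$ on a fixed instance [16], but it is not local at finite horizons.

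### 1.5 Other related work

The Byzantine-resilient algorithms of [5, 17] filter reward estimates from immediate neighbors. They gain from collaboration when neighborhoods have an honest majority, and the gain is at most the neighborhood size. The bound of [5] can therefore be better than ours on dense graphs, but it remains linear in $K$ when degrees are bounded. We need no honest majority. Dishonest agents in adversarial bandits with unrestricted communication were studied in [1].

We borrow several ideas. Sticky sets come from [3, 13], and blocking for doubly exponentially growing periods comes from [15, 16]. Recommendations carrying confidence bounds appear in [14], in a reward-corruption model. Isolating an optimum by random perturbation goes back to [11], and we use the exponential version from [8, 10]. Shared randomness plays a similar role in reproducible learning [6]. The lower bound uses a covering-graph simulation as in [4] and a moment computation of the kind used for multiplicative cascades [7].

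### 1.6 Organization

Sections 2 and 3 give the model and the algorithm. Sections 4 and 5 state the negative and positive results, and Section 6 analyzes how arms spread. The appendices complete the proofs.

## 2 Preliminaries

**Communication network:** We use the model of [16]. An undirected graph $G$ has $n$ honest and $m$ malicious vertices. Let $\bar d$ be the largest degree of an honest agent, and let $\bar d_{\rm mal}$ be the largest value of $d_{\rm mal}(i)$ over honest $i$. Fix $\beta>1$. At each time $A_j=\lceil j^\beta\rceil$, an honest agent may contact one neighbor and receive one arm index.

Malicious agents may collude and reply arbitrarily. They know the instance, the entire past, and all public randomness, but not future rewards. Messages are unsigned. The graph, the honest set, and the instance are fixed before the algorithm's randomness is drawn.

**Assumption 1.** The subgraph $G_{\rm hon}$ induced by the honest agents is connected.

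**Multi-armed bandit:** There are $K\ge2$ arms with means $\mu_1\ge\dots\ge\mu_K$, and rewards are independent across pulls and agents. Write $\Delta_k=\mu_1-\mu_k$ and $\Delta=\Delta_2$.

**Assumption 2.** Rewards lie in $[0,1]$, and $\Delta>0$.

**Assumption 3.** Each honest agent is given a sticky set of at most $S\le K$ arms, and one of these sets contains arm 1.

**Objective:** Agent $i$ pulls arm $I_t^{(i)}$ at time $t$, and its regret is $R_T^{(i)}=\sum_{t\le T}\mathbb E[\Delta_{I_t^{(i)}}]$. Logarithms are natural. Constants $C,C_0,C_1$ depend only on $\beta$, and $C$ may change from line to line.

## 3 Algorithm

### 3.1 Key ideas

- **Claims:** An agent recommends an arm together with a lower bound on its mean. The receiver tests only claims that promise an improvement, and it blocks only when a claim is refuted.
- **Scouting:** Each agent also explores about $K/q$ random arms, so any $q$ honest agents are likely to cover all arms. The confidence level for these arms does not grow with time, so they add nothing to the $\log T$ term.
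- **Isolation:** All agents add the same small random bonuses to the means. With constant probability, one near-optimal arm then wins by a clear margin and can be relayed without loss.

### 3.2 Formal definition

**Inputs:** The inputs are $\beta$, $n$, a parameter $q\in[n]$, and the sticky set. Put

$$\gamma=1-1/\beta,\qquad \kappa=\log(Kn^{\beta+3}),\qquad S'=\min\{K,\lceil\kappa K/q\rceil\}.$$

At the start, each agent independently chooses a uniformly random set of $S'$ *scouted* arms.

**Epochs and eras:** The first pull is arbitrary. Epoch $r\ge1$ consists of the times $2^r\le t<2^{r+1}$. Era $z\ge0$ consists of the epochs $2^z\le r<2^{z+1}$. All blocks are lifted when a new era begins. Let $L_r=\log(nK^2\,10^{r+1})$, and note that $4r^2\le L_r^2$ and $L_{r+1}\le2L_r$.

**Confidence bounds:** Let $T_k$ be the agent's number of pulls of $k$ so far, and let $\hat\mu_{k,s}$ be the average of its first $s$ rewards from $k$. In epoch $r$, set

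$$\mathrm{LCB}_k=0\vee\max_{1\le s\le T_k}\Big(\hat\mu_{k,s}-\sqrt{\tfrac{L_r}{2s}}\Big),\qquad \mathrm{UCB}_k=1\wedge\min_{1\le s\le T_k}\Big(\hat\mu_{k,s}+\sqrt{\tfrac{L_r}{2s}}\Big),$$

$$\mathrm{UCB}'_k=\mathrm{UCB}_k\wedge\Big(\hat\mu_{k,T_k}+\sqrt{\tfrac{\kappa+2\log T_k}{2T_k}}\Big).$$

If $T_k=0$, these equal $0$, $1$, and $1$. We always have $\mathrm{UCB}_k-\mathrm{LCB}_k\le\sqrt{2L_r/T_k}$. The *default arm* maximizes $\mathrm{LCB}_k$, with ties broken in a fixed order. Within an epoch, pulling the default arm does not change which arm is the default.

**Sessions:** Epoch $r$ contains $4r^2$ consecutive sessions of length $\lfloor2^r/(4r^2)\rfloor$. There are $4r$ sessions for each *test length* $M\in\{2,4,\dots,2^r\}$. A session with $M<2^{\gamma r}/K$ is *idle*. In idle sessions and leftover steps, the agent pulls the default arm.

Each session has fresh public i.i.d. $\mathrm{Exp}(1)$ variables $\xi_1,\dots,\xi_K$. Define the session's width, its bonuses, and the agent's *score* by

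$$\omega=\sqrt{2L_r/M},\qquad b_k=5\omega\min\{\xi_k,L_r\},\qquad V=\max_{k:\,T_k\ge M}(\mathrm{LCB}_k+b_k).$$

The score never decreases within a session.

**Claims:** A claim is a pair $(k,x)$, and its *value* is $x+b_k$. The agent's own claim consists of an arm $k$ attaining $V$, together with $\mathrm{LCB}_k$ rounded down to a multiple of $2^{-r}$. Its value is at least $V-\omega$. If no arm has $M$ pulls, the agent claims $(k,0)$ for an arbitrary $k$.

**Communication:** A claim takes $\lceil\log_2K\rceil+r+1\le L_r$ bits. The contact times of a session are grouped into *frames* of that many contacts. The agent devotes each frame to one neighbor, in cyclic order. That neighbor sends its claim as of the start of the frame, one bit per contact. The agent stores the latest well-formed claim received from each neighbor in the current session.

Contact times in epoch $r$ are $O(2^{\gamma r})$ apart. Hence, for a suitable $C_0$, any

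$$F_r=C_0(1+\bar d)L_r2^{\gamma r}$$

consecutive steps of a session contain a complete frame with every neighbor.

**Algorithm 1** (one non-idle session, stopped when the session ends).

1. Pull the default arm until it has at least $M$ pulls.
2. For each sticky arm $k$, pull $k$ while $T_k<M$ and $\mathrm{UCB}_k+b_k>V$.
3. For each scouted arm $k$, pull $k$ while $T_k<M$ and $\mathrm{UCB}'_k+b_k>V$.
4. Repeat the following.
   - If at least $M$ steps remain and some unblocked neighbor's stored claim has value above $V+2\omega$, *test* such a claim $(k,x)$ of highest value. That is, pull $k$ while $T_k<M$ and $\mathrm{UCB}_k\ge x$. If afterwards $\mathrm{UCB}_k<x$, the test *fails* and the sender is blocked. Otherwise it *passes*.
   - If no test can be started, pull the default arm once.

Every test ends within its session. A passed test ends with $T_k\ge M$ and

$$V\ge \mathrm{LCB}_k+b_k\ge x+b_k-\omega>V_{\rm old}+\omega,\tag{2}$$

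where $V_{\rm old}$ is the score before the test. In particular, a test that makes no pulls must fail and block a neighbor, so line 4 cannot stall.

## 4 Limits of collaboration

In this section an algorithm may know the graph, $n$, $d$, $\Delta$, and $T$. It may use shared randomness and exchange arbitrary messages with all neighbors at every step.

### 4.1 Bad instance

Let $K\ge1000$, $1\le d\le K$, and $0<\Delta\le(200\log K)^{-1/2}$. Define the positive integers

$$a=\min\Big\{\Big\lceil\frac d5\Big\rceil,\Big\lfloor\frac K{18\log K}\Big\rfloor\Big\},\quad \ell=\Big\lfloor\sqrt{\frac K{18a\log K}}\Big\rfloor,\quad g=\lceil4\log K\rceil,\quad s=\Big\lfloor\frac1{200\Delta^2\log K}\Big\rfloor.$$

Put $B=2a$ and $N=as$. We assume here that $K/n\le\ell a$, which gives $n\ge18\ell\log K\ge\ell g+2$. The other case needs no malicious agents and is treated in Appendix A.

**Network:** Take a complete $B$-ary tree of depth $\ell g$. Attach agent $i$ to its root, and attach a *tail*, a path of $n-\ell g-2$ vertices, to each leaf. Cover $[K]$ by $n$ sets of size at most $\lceil K/n\rceil$, and assign them as sticky sets according to distance from $i$.

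Call the tree vertices at depths $0,g,\dots,\ell g$ *junctions*. For $z\in[\ell]$ and a junction $w$ at depth $(\ell-z)g$, the *cell* of $w$ consists of its descendants at distances $1,\dots,g$. This cell *sleeps* during the first $(z-1)N$ steps. The root and $i$ always sleep.

**Labels:** In each cell, independently mark a uniformly random downward path of $g$ vertices. Give the root a uniform label $\theta\in[K]$. At the bottom of the cell of $w$, the marked junction inherits the label of $w$, and the other junctions receive fresh uniform labels.

The honest agents are $i$, the root, the chain of marked paths descending from the root, and the tail at its end. Call a reward *fair* if it is $\mathrm{Bernoulli}(1/2)$ and *biased* if it is $\mathrm{Bernoulli}(1/2+\Delta)$. In the true instance, only arm $\theta$ is biased.

**Malicious strategy:** Each malicious agent runs the prescribed algorithm on invented rewards. These are fair except in the following cases.

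- An awake vertex on the marked path in the cell of $w$ gets biased rewards from the label of $w$.
- Any other awake vertex $v$ in a cell is a *decoy*. It draws $J_v$ uniformly from $[a]$ and counts pulls from the time it wakes. The $J_v$-th arm to receive an $(s+1)$-th pull is biased from that pull onward.
- A tail vertex always gets biased rewards from the label of its leaf.

### 4.2 Negative result

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $K,d,\Delta$ be as in Section 4.1, and let $n\ge1$. There are a graph, a vertex $i$, and sticky sets of size at most $\lceil K/n\rceil$ such that, for every algorithm and every*

$$T\le\frac{c\,W_\star}{\Delta^2\log^2K},$$

*some set of $n$ honest agents containing $i$, some malicious strategy, and some Bernoulli instance with gap $\Delta$ give*

$$R_T^{(i)}\ge\Delta T/2.$$

*Assumptions 1–3 hold, with $d_{\rm mal}(i)=0$, $\bar d_{\rm mal}\le d$, and $\bar d\le d+2$. If $d\ge2$, then also $m=O(\sqrt{Kd\log K})$.*

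*Proof sketch.* In its first $N$ steps awake, a vertex can study fewer than $a$ arms closely, and a decoy pretends that one of them is good. So a marked vertex looks at most about $a$ times as plausible as a decoy, while the tree branches by $2a$. Over $g$ levels this hides the marked path. The identity of $\theta$ therefore climbs only one cell every $N$ steps. The complete proof is in Appendix A.

## 5 Regret of the proposed algorithm

### 5.1 Positive result

Let $D_i$ be the least integer such that at least $q$ honest agents, including $i$, are at distance less than $D_i$ from $i$ in $G_{\rm hon}$. By Assumption 1, $D_i\le q$. Define

$$W_i=S+K/q+D_i(1+\bar d_{\rm mal}),\qquad Q_i=D_i(1+\bar d),$$

$$\Gamma_i=\min\Big\{3\sum_{k=2}^{d_{\rm mal}(i)+1}\frac1{\Delta_k}+\sum_{k=d_{\rm mal}(i)+2}^{S+d_{\rm mal}(i)+1}\frac1{\Delta_k},\ \ \sum_{k=2}^K\frac1{\Delta_k}\Big\},$$

where terms with $k>K$ are omitted.

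**Theorem 2.** *Let Assumptions 1–3 hold, and let all honest agents run the algorithm of Section 3 with the same $q\in[n]$. For every honest $i$, every malicious strategy, and every $T$,*

$$R_T^{(i)}\le8\,\Gamma_i\log T+\tilde O\big(W_i/\Delta+Q_i^\beta\big),\tag{3}$$

$$R_T^{(i)}=\tilde O\big(\sqrt{W_iT}+Q_i^\beta\big).\tag{4}$$

*In (3), $\tilde O$ hides a polynomial in $\log(nK(1+\bar d)/\Delta)$ and has no dependence on $T$. In (4), it hides a polynomial in $\log(nKT)$. Both polynomials depend only on $\beta$.*

**Remark 1.** In [16, Theorem 2], our coefficients $8$ and $24$ are replaced by $4\alpha$ and $4\alpha(2\eta-1)/(\eta-1)$, and the sums are longer. That theorem requires $\eta>1$ and $\alpha>(3+\eta^2)/2$, so its coefficients exceed $8$ and $24$.

**Remark 2.** The dependence on $d_{\rm mal}(i)$ in (3) is necessary on general graphs. Join $i$ to $d+1\le K$ paths of $n-1$ agents each. Let path $0$ run the algorithm on the means $(\frac12+\Delta,\frac12,\dots,\frac12)$. Let path $h\in[d]$ run it with $\mu_{h+1}$ raised to $\frac12+2\Delta$. The worlds in which path $0$ and path $h$ are honest differ only in the rewards that $i$ gets from arm $h+1$. For any algorithm with subpolynomial regret, the argument of [9] then forces $\Omega(\log(T)/\Delta^2)$ pulls of each of these $d$ arms.

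**Remark 3.** Unlike [16], our algorithm takes $n$ as an input and uses public randomness. If all $\xi_k$ are set to zero, no public randomness is needed, and Theorem 2 holds with $D_i^2W_i$ in place of $W_i$ (see the end of Section 6). For $q=1$ this changes nothing, and the additive term is already $\tilde O((K+\bar d_{\rm mal})/\Delta+\bar d^\beta)$.

*Proof sketch.* Section 6 shows that by time $t$, agent $i$ typically knows an arm within $\tilde O(\sqrt{W_i/t})$ of the best. In each epoch it pulls only $\tilde O(W_i)$ substantially worse arms, because every test either blocks a malicious neighbor or raises the score. After polynomial time, only sticky arms and refuted claims contribute to the $\log T$ term. The complete proof is in Appendix B.

### 5.2 Special cases

**Corollary 1.** *Suppose $S\le\lceil K/n\rceil$ and $\bar d_{\rm mal}\le d$, where $1\le d\le K$. Choose $q=\min\{n,\lceil\sqrt{K/d}\rceil\}$. Then Theorem 2 holds with $W_i=O(W_\star)$ and $Q_i=O((1+\bar d)\sqrt{K/d})$.*

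*Consequently, let $K\ge1000$, $S=\lceil K/n\rceil$, $d'\ge d+2$, and $T\ge(Kd')^{2\beta}$. The minimax individual regret, over all networks and instances satisfying Assumptions 1–3 with $\bar d_{\rm mal}\le d$ and $\bar d\le d'$, is*

$$\tilde\Theta\Big(\sqrt{(K/n+\sqrt{Kd})\,T}\Big).$$

*Proof.* We have $K/q\le W_\star$ and $D_i(1+d)\le q(1+d)\le4\sqrt{Kd}$. For the stated $T$, we also have $Q_i^\beta=O(\sqrt T)$, so (4) gives the upper bound. For the lower bound, assume without loss that $c\le1/200$, and apply Theorem 1 with $\Delta=\sqrt{cW_\star/T}/\log K$. ∎

The same tuning makes the $1/\Delta$ term in (3) optimal up to logarithms. Indeed, Theorem 1 gives regret $\Omega(W_\star/(\Delta\log^2K))$ at a horizon polynomial in $K/\Delta$, for an agent with $\Gamma_i\le S/\Delta$.

Graphs of small diameter allow more. Taking $q=n$ in Theorem 2 gives the following.

**Corollary 2.** *If $G_{\rm hon}$ has diameter $O(\log n)$, Theorem 2 holds with $W_i=\tilde O(S+K/n+\bar d_{\rm mal})$ and $Q_i=\tilde O(1+\bar d)$.*

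## 6 Gossip despite substitution

Fix an honest agent $i$. Write $Q=Q_i$ and $W=S+S'+D_i(1+\bar d_{\rm mal})$. Then $W=\tilde O(W_i)$ and $W\le2K+Q\le3KQ$.

### 6.1 Isolating an arm

Call a session *isolating* if the largest of the numbers $\mu_k+b_k$ exceeds all the others by at least $5\omega$.

**Lemma 1.** *Each session is isolating with probability at least $1/3$.*

*Proof.* Let $y_k=\mu_k/(5\omega)+\xi_k$. For every real $x$, we have $\mathbb P(\xi_k\ge x+1)\ge e^{-1}\mathbb P(\xi_k\ge x)$. Conditioning on the other variables gives

$$\mathbb P\big(y_k\ge1+\max_{k'\ne k}y_{k'}\big)\ge e^{-1}\,\mathbb P\big(y_k\ge\max_{k'\ne k}y_{k'}\big).$$

Summing over $k$, the largest $y_k$ leads by at least $1$ with probability at least $1/e$. Truncation at $L_r$ changes some $\xi_k$ with probability at most $Ke^{-L_r}\le1/200$. ∎

Let $\mathcal E_r$ be the event that both of the following hold:

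- $|\hat\mu_{k,s}-\mu_k|\le\sqrt{L_r/(2s)}$ for every honest agent, every $k$, and every $s<2^{r+1}$;
- for every $M$, some session of epoch $r$ with test length $M$ is isolating.

By Hoeffding's inequality and Lemma 1,

$$\mathbb P(\mathcal E_r^c)\le2nK2^{r+1}e^{-L_r}+r(2/3)^{4r}\le(r+1)5^{-r}.$$

Let $\mathcal G_r$ be the intersection of the events $\mathcal E_{r'}$ over $(r-1)/2<r'\le r$. Since $\sqrt5>2$,

$$\sum_{r\ge1}2^r\,\mathbb P(\mathcal G_r^c)=O(1).\tag{5}$$

On $\mathcal E_{r'}$, every honest claim $(k,x)$ in epoch $r'$ has $x\le\mu_k$, while every honest receiver has $\mathrm{UCB}_k\ge\mu_k$. The era containing epoch $r-1$ begins after epoch $(r-1)/2$. Hence, **on $\mathcal G_r$, no honest agent has an honest neighbor blocked during epochs $r-1$ and $r$.**

### 6.2 Scouting nearby

Fix $q$ honest agents at distance less than $D_i$ from $i$, in a fixed order. The *scout* of arm $k$ is the first of them whose scouted set contains $k$. Let $\mathcal F$ be the event that every arm $k$ has a scout, and that this scout's rewards satisfy

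$$\hat\mu_{k,s}+\sqrt{(\kappa+2\log s)/(2s)}\ge\mu_k\qquad\text{for all }s\ge1.$$

An arm has no scout with probability $(1-S'/K)^q\le e^{-\kappa}$. Given the scouted sets, the displayed inequality fails with probability at most $\sum_se^{-\kappa}s^{-2}\le2e^{-\kappa}$. Thus $\mathbb P(\mathcal F^c)\le3n^{-\beta-3}$.

Set $\zeta=1$ on $\mathcal F$ and $\zeta=n$ otherwise. Then

$$\mathbb E[\zeta^3]\le4,\qquad\mathbb E[\zeta^\beta]\le4.\tag{6}$$

### 6.3 Crossing one edge

**Lemma 2.** *Assume $\mathcal G_{r+1}$, and consider a non-idle session of epoch $r$. Suppose that at time $\tau$ an honest agent $u$ has reached line 4, an honest neighbor $u'$ has score at least $y$, and at least $F_r+(3+\bar d_{\rm mal})M$ steps remain. Then $u$ has score at least $y-3\omega$ by time $\tau+F_r+(2+\bar d_{\rm mal})M$.*

*Proof.* From time $\tau+F_r$ onward, $u$ stores a claim of value at least $y-\omega$ from the unblocked agent $u'$. Any test in progress at that time ends within $M$ steps. After that, as long as its score is below $y-3\omega$, agent $u$ keeps testing claims of value at least $y-\omega$.

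At most $\bar d_{\rm mal}$ of these tests fail, since each failure blocks another malicious neighbor. By (2), one passed test raises the score to at least $y-2\omega$. Each test takes at most $M$ steps. ∎

### 6.4 Spreading a good arm

Let $C_1=\max\{48,4C_0\}$. Call epoch $r$ *mature* if

$$2^r\ge16\,\zeta WL_r^2\qquad\text{and}\qquad2^{r/\beta}\ge C_1\zeta QL_r^3.$$

**Lemma 3.** *Let $\epsilon_r=80\sqrt{\zeta^3WL_r^5/2^r}$. If epoch $r$ is mature and $\mathcal G_{r+1}$ holds, then agent $i$ has $\max_k\mathrm{LCB}_k\ge\mu_1-\epsilon_{r+1}$ throughout epoch $r+1$.*

*Proof.* Write $L=L_r$. Let $M$ be the largest power of two that is at most $2^r/(8\zeta WL^2)$. By maturity and $W\le3KQ$, we have $2\le M\le2^r$ and $M\ge2^{\gamma r}/K$. So epoch $r$ has a non-idle isolating session with this $M$. Its length is at least $2^r/(2L^2)$, and its width satisfies $\omega^2\le32\zeta WL^3/2^r$.

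Consider any honest path ending at $i$ with $h\le\zeta D_i$ vertices. Lines 1–3 take at most $(S+S'+1)M$ steps. There is then time to apply Lemma 2 to each edge of the path in turn, because

$$(S+S'+2)M+(h-1)\big(F_r+(2+\bar d_{\rm mal})M\big)\le2\zeta WM+C_0\zeta QL2^{\gamma r}\le\frac{2^r}{2L^2}.$$

*Suppose $\mathcal F$ holds.* Let $k^*$ maximize $\mu_k+b_k$, with maximum $y^*$. Take a shortest honest path from the scout of $k^*$ to $i$. When the scout finishes with $k^*$ in line 3, either $T_{k^*}\ge M$ or $V\ge\mathrm{UCB}'_{k^*}+b_{k^*}\ge y^*$. In both cases its score is at least $y^*-\omega$.

If one vertex of the path has score at least $y^*-\omega$, Lemma 2 brings the next vertex to at least $y^*-4\omega$. By isolation, only $k^*$ can attain such a score. That vertex has therefore pulled $k^*$ at least $M$ times, so its score is in fact at least $y^*-\omega$. By induction this holds for $i$, which thus has $T_{k^*}\ge M$. Moreover, $\mu_{k^*}\ge\mu_1-5L\omega$.

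*Suppose $\mathcal F$ fails.* Take an honest path with at most $n=\zeta$ vertices from an agent for whom arm 1 is sticky. After line 2, that agent has score at least $\mu_1-\omega$. By Lemma 2, the score of $i$ reaches $\mu_1-3n\omega$.

In both cases, $i$ ends the session with an arm $k$ such that $T_k\ge M$ and $\mu_k\ge\mu_1-(3\zeta+5L)\omega$. In epoch $r+1$, this arm has

$$\mathrm{LCB}_k\ge\mu_k-\sqrt{2L_{r+1}/M}\ge\mu_k-2\omega\ge\mu_1-10\zeta L\omega\ge\mu_1-\epsilon_{r+1}.\qquad∎$$

Isolation is used only in the first case of this proof. Without it, we can apply the argument of the second case to the scout of arm 1 when $\mathcal F$ holds. This multiplies $\epsilon_r$ by at most $D_i$, and Appendix B then gives Remark 3.

## 7 Conclusion

Up to logarithms, the effective number of arms for robust bandits on connected graphs is $K/n+\sqrt{Kd}$. This is a worst case over graphs, and the best rate on a given graph remains open. We have not optimized the logarithms or the communication cost $Q_i^\beta$. We also do not know whether the minimax rate can be reached without public randomness.

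## References

[1] B. Awerbuch and R. Kleinberg. Competitive collaborative learning. *J. Comput. Syst. Sci.*, 2008.

[2] I. Barnea, T. Lancewicki, and Y. Mansour. Individual regret in cooperative stochastic multi-armed bandits. arXiv:2411.06501.

[3] R. Chawla, A. Sankararaman, A. Ganesh, and S. Shakkottai. The gossiping insert-eliminate algorithm for multi-agent bandits. *AISTATS*, 2020.

[4] M. Fischer, N. Lynch, and M. Merritt. Easy impossibility proofs for distributed consensus problems. *Distrib. Comput.*, 1986.

[5] Z. Hu, Y. Wang, and C. Chen. Robust decentralized multi-armed bandits: From corruption-resilience to Byzantine-resilience. arXiv:2511.10344.

[6] R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell. Reproducibility in learning. *STOC*, 2022.

[7] J.-P. Kahane and J. Peyrière. Sur certaines martingales de Benoit Mandelbrot. *Adv. Math.*, 1976.

[8] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.*, 2005.

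[9] T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*, 1985.

[10] G. Miller, R. Peng, and S. C. Xu. Parallel graph decompositions using random shifts. *SPAA*, 2013.

[11] K. Mulmuley, U. Vazirani, and V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 1987.

[12] C. Newton, A. Ganesh, and H. Reeve. Asymptotic optimality for decentralised bandits. arXiv:2109.09427.

[13] A. Sankararaman, A. Ganesh, and S. Shakkottai. Social learning in multi agent multi armed bandits. *POMACS*, 2019.

[14] M. Shi. Communication-corruption coupling and verification in cooperative multi-objective bandits. arXiv:2601.11924.

[15] D. Vial, S. Shakkottai, and R. Srikant. Robust multi-agent multi-armed bandits. *MobiHoc*, 2021.

[16] D. Vial, S. Shakkottai, and R. Srikant. Robust multi-agent bandits over undirected graphs. *POMACS*, 2022. arXiv:2203.00076.

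[17] J. Zhu, A. Koppel, A. Velasquez, and J. Liu. Byzantine-resilient decentralized multi-armed bandits. arXiv:2310.07320.

## A Proof of Theorem 1

Assume first that $K/n\le\ell a$, and let $\mathbb P$ be the law of the construction in Section 4.1. Let $\mathbb P'$ be the same law, except that sleeping honest vertices receive fair rewards from all arms. Every vertex runs the algorithm. So each pull is a fixed function of the algorithm's coins and the earlier rewards, real or invented, of all vertices.

### A.1 Sleeping agents cannot find the best arm

**Lemma 4.** *Under $\mathbb P'$, at any time $t\le\ell N$, each sleeping honest agent (identified by its distance from $i$) pulls $\theta$ with probability at most $30\log(K)/K$.*

*Proof.* Let $(z-1)N<t\le zN$. Condition on the marked paths of all cells that sleep at time $t$. This fixes the agent in question, whose pull at time $t$ we call $I$. It also fixes the honest junction $w$ at depth $(\ell-z)g$. The labels of the other junctions at that depth are independent of $\theta$. Hence, up to time $t$, the label $\theta$ enters only through the marked path in the cell of $w$ and the label of its endpoint.

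**Step 1: A reference law.** An outcome consists of the coins, all rewards up to time $t$, and the labels $\theta_v$ of the bottom junctions of the cell of $w$. Let $\mathbb P_{k,\pi}$ be its law under $\mathbb P'$, given $\theta=k$ and marked path $\pi$ in this cell. Let $\mathbb P_0$ be its law when every vertex of this cell is a decoy and all its bottom labels are fresh.

For $v$ in the cell, let $Z_{v,k}$ be the product of $1+2\Delta(2x-1)$ over the rewards $x$ that $v$ has obtained from $k$ since waking. This is the likelihood ratio of biased to fair rewards. Let $Y_{v,J}$ be the same product over the pulls that a decoy with $J_v=J$ would bias. Put

$$X_{v,k}=\frac{Z_{v,k}}{\frac1a\sum_{J=1}^aY_{v,J}}.$$

The indices $J_v$ are independent, so the likelihood of an outcome factors over the vertices of the cell. Thus, for any set $\mathcal V$ of vertices of the cell and any set $\mathcal B$ of its bottom junctions,

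$$\prod_{v\in\mathcal V}X_{v,k}\prod_{v\in\mathcal B}K\,\mathbf 1\{\theta_v=k\}\tag{7}$$

is a probability density with respect to $\mathbb P_0$. It describes the law in which the vertices of $\mathcal V$ are biased on $k$ after waking and the junctions of $\mathcal B$ have label $k$. In particular, (7) has mean one under $\mathbb P_0$. Taking $\mathcal V=\pi$ and $\mathcal B=\{\mathrm{end}(\pi)\}$ gives $d\mathbb P_{k,\pi}/d\mathbb P_0$.

**Step 2: Bounding one factor.** Let $Z^\circ_{v,k}$ be the part of $Z_{v,k}$ that comes from the first $s$ pulls, or from all pulls if there are fewer. Vertex $v$ has been awake for at most $as$ steps. So at most $a-1$ arms have more than $s$ pulls, and $Y_{v,a}=1$. For every $k$, it follows that $Z_{v,k}=Z^\circ_{v,k}Y_{v,J}$ for some $J\in[a]$. Hence $X_{v,k}\le aZ^\circ_{v,k}$.

Under $\mathbb P_{k,\pi}$, the rewards $x_1,x_2,\dots$ that $v\in\pi$ obtains from $k$ after waking are biased. Since $\log(1+y)\le y$,

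$$\log Z^\circ_{v,k}\le4\Delta^2s+4\Delta\max_{0\le s'\le s}\sum_{l\le s'}\big(x_l-\tfrac12-\Delta\big).$$

Here $4\Delta^2s<0.1$, while $\log(3/2)>0.4$. Hoeffding's maximal inequality gives

$$\mathbb P_{k,\pi}(Z^\circ_{v,k}>3/2)\le\exp\big(-2(0.075)^2/(\Delta^2s)\big)\le K^{-2}.$$

Set $H=3a/2=3B/4$. Then $X_{v,k}\le H$ for all $v\in\pi$, except with $\mathbb P_{k,\pi}$-probability at most $gK^{-2}\le1/K$. Define

$$U_k=B^{-g}\sum_\pi K\,\mathbf 1\{\theta_{\mathrm{end}(\pi)}=k\}\prod_{v\in\pi}X_{v,k}\mathbf 1\{X_{v,k}\le H\}.$$

Changing measure and averaging over $k$ and $\pi$, we obtain

$$\mathbb P'(I=\theta)\le\frac1K+\frac1K\sum_k\mathbb E_0\big[U_k\mathbf 1\{I=k\}\big]\le\frac{1+\mathbb E_0[\max_kU_k]}K.\tag{8}$$

**Step 3: Moments.** Let $p=\lceil\log K\rceil$. Expand $U_k^p$ as an average over independent uniform paths $\pi_1,\dots,\pi_p$. Let $o_j$ be the number of vertices of $\pi_j$ that lie on earlier paths.

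Bound each repeated vertex factor by $H$ and each repeated endpoint factor by $K$. What remains is at most a product of the form (7), which has mean one. Hence

$$\mathbb E_0[U_k^p]\le\mathbb E\prod_{j=1}^pH^{o_j}K^{\mathbf 1\{o_j=g\}}.$$

Given the earlier paths, $o_j\ge o$ has probability at most $pB^{-o}$. The conditional mean of the $j$-th factor is therefore at most

$$p\sum_{o\ge0}(3/4)^o+pK(3/4)^g\le5p.$$

So $\mathbb E_0[U_k^p]\le(5p)^p$, and $\mathbb E_0[\max_kU_k]\le5pK^{1/p}\le5ep$. Substituting into (8) proves the lemma. ∎

### A.2 Completing the proof

Let $T\le\ell N$. The laws $\mathbb P'$ and $\mathbb P$ differ only when a sleeping honest agent pulls $\theta$. Each such pull contributes relative entropy $-\frac12\log(1-4\Delta^2)\le3\Delta^2$. At most $\ell g+2\le5\ell\log K$ honest agents ever sleep. By the chain rule and Lemma 4, the laws up to time $T$ satisfy

$$\mathrm{KL}(\mathbb P'\|\mathbb P)\le3\Delta^2\cdot5\ell\log K\cdot\ell as\cdot\frac{30\log K}K\le\frac{9\,\ell^2a\log K}{4K}\le\frac18.$$

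Pinsker's inequality now gives $\mathbb P(I_t^{(i)}=\theta)\le30\log(K)/K+1/4\le1/2$ for all $t\le T$. So $R_T^{(i)}\ge\Delta T/2$ on average over $\theta$ and the honest set, and hence for some choice of them.

If instead $K/n>\ell a$, take a path of $n$ honest agents whose sticky sets cover $[K]$. Let $\theta$ be uniform, and let $\mathbb P'$ make all rewards fair. Under $\mathbb P'$, each pull equals $\theta$ with probability $1/K$, so $\mathrm{KL}(\mathbb P'\|\mathbb P)\le3\Delta^2nT/K$. The same conclusion follows for $T\le K/(24n\Delta^2)$.

Finally, $a\ge d/(36\log K)$ implies $\max\{K/n,\ell a\}=\Omega(W_\star/\log K)$. Also $s\ge1/(400\Delta^2\log K)$. The two cases therefore cover the stated range of $T$. In the tree, $d_{\rm mal}(i)=0$, $\bar d_{\rm mal}\le B-1\le d$, and $\bar d\le d+2$.

### A.3 Reducing the number of malicious agents

Let $d\ge2$. Replace the tree below the root by $\ell g$ layers of $B$ vertices, with all edges present between consecutive layers. Join the root to the whole first layer, and join the first vertex of a single tail to the whole last layer. Map each tree vertex to the vertex given by its depth and its index among its siblings, and map all tails to the single tail.

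Any algorithm for the layered graph defines one for the tree. A tree vertex runs the program of its image, with its parent and children playing the roles of their images. It treats the other vertices of the preceding layer as always sending a fixed message. The bound just proved applies to this tree algorithm.

Now declare the image of the honest set to be honest in the layered graph. Toward the honest vertex of the preceding layer, each malicious vertex simulates the entire subtree of the corresponding child. Toward the following layer or the tail, it sends the fixed message. The honest agents' observations then have the same law as in the tree, so their regret is the same.

In this graph, $d_{\rm mal}(i)=0$ and $\bar d_{\rm mal}\le2(B-1)\le4\lceil d/5\rceil-2\le d$, so $\bar d\le d+2$. The number of malicious agents is $(B-1)\ell g=O(\sqrt{Kd\log K})$. ∎

## B Proof of Theorem 2

We keep the notation of Section 6. Call epoch $r\ge2$ *good* if $\mathcal G_r$ holds and epoch $r-1$ is mature.

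By (5), the epochs in which $\mathcal G_r$ fails contribute $O(1)$ expected regret, as do the first three time steps. Among the epochs $r\le r_1$, those with an immature predecessor have total length at most

$$C\big(\zeta WL_{r_1}^2+(\zeta QL_{r_1}^3)^\beta\big).\tag{9}$$

It remains to treat the good epochs.

### B.1 Regret in one epoch

Fix a good epoch $r$, and write $L=L_r$ and $\epsilon=\epsilon_r$. By Lemma 3, the default arm has gap at most $\epsilon$, and $V\ge\mu_1-\epsilon$ after line 1 of each session.

A pull of $k$ in line 2, in line 3, or in a test requires $T_k<M$ and $\mathrm{UCB}_k+b_k>\mu_1-\epsilon$. At such a pull,

$$T_k=0\qquad\text{or}\qquad\Delta_k<\epsilon+5L\omega+\sqrt{2L/T_k}.\tag{10}$$

By (2), an arm that passes a test satisfies

$$\Delta_k<\epsilon+5L\omega.\tag{11}$$

**Lemma 5.** *The gaps of the arms pulled by $i$ in a good epoch $r$ sum to at most $C\zeta^3L_r^6\min\{W/\Delta,\sqrt{W2^r}\}$.*

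*Proof.* Call arm $k$ *costly* if $\Delta_k>2\epsilon$. The other arms contribute nothing if $2\epsilon<\Delta$. Otherwise they contribute at most $2\epsilon2^r\le4\epsilon^22^r/\Delta$. By the definition of $\epsilon_r$, this is within both bounds.

A costly arm is never the default arm. Since $T_k<M$ implies $\omega\le\sqrt{2L/T_k}$, (10) shows that a costly arm is pulled only when $T_k<288L^3/\Delta_k^2$. Its number $n_k$ of pulls in the epoch is thus at most $289L^3/\Delta_k^2$.

Next we count the costly arms that are pulled. At most $S+S'$ are sticky or scouted, and at most $d_{\rm mal}(i)$ fail a test. If a costly arm passes a test in some session, then $\epsilon<5L\omega$ by (11). After line 1 of that session, the score stays in $[\mu_1-\epsilon,\mu_1+5L\omega]$. So by (2), at most $10L$ tests pass in it. There are at most $L^2$ sessions, so at most $W+10L^3\le11WL^3$ costly arms are pulled.

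Each costly arm contributes $\Delta_kn_k\le\min\{289L^3/\Delta,\ 17\sqrt{L^3n_k}\}$. Summing the first bound gives $CL^6W/\Delta$. Summing the second, with Cauchy–Schwarz and $\sum_kn_k\le2^r$, gives $CL^3\sqrt{W2^r}$. ∎

To prove (4), sum Lemma 5 over $r\le r_1=\lfloor\log_2T\rfloor$. The epochs counted in (9) contribute at most the smaller of $T$ and (9), and $\min\{T,x\}\le\sqrt{Tx}$. Taking expectations and using (6) gives (4).

### B.2 Late epochs

Choose a deterministic $r_0=O(\log(nK(1+\bar d)/\Delta))$ such that the following hold for all $r\ge r_0$ and both values of $\zeta$:

- epoch $r-1$ is mature, and $\epsilon_r\le\Delta/25$;
- $5L_r\omega\le\Delta/25$ in every non-idle session;
- $2(25/23)^2L_r+1\le8r\log2$.

The second condition can be met because non-idle sessions have $\omega^2\le2L_rK2^{-\gamma r}$. The third can be met because $2(25/23)^2\log10<8\log2$.

By Lemma 5, (6), and (9), the epochs before $r_0$ contribute $\tilde O(W/\Delta+Q^\beta)$, with no dependence on $T$.

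In a good epoch $r\ge r_0$, the default arm is arm 1. By (11), every test of a suboptimal arm fails. The remaining suboptimal pulls in these epochs are of two kinds.

**Scouting pulls.** If a suboptimal arm $k$ is pulled in line 3 with $T_k=s\ge1$, then

$$\hat\mu_{k,s}+\sqrt{(\kappa+2\log s)/(2s)}>\mu_k+\tfrac{23}{25}\Delta_k.$$

Each value of $s$ occurs at most once. The square root is at most $\Delta_k/2$ once $s\ge C(\kappa+\log(1/\Delta_k))/\Delta_k^2$. For such $s$, Hoeffding's inequality bounds the probability of the display by $e^{-s\Delta_k^2/4}$. So the expected number of these pulls is $\tilde O(1/\Delta_k^2)$, and all scouted arms together contribute $\tilde O(S'/\Delta)$.

**Sticky pulls and tests.** For each suboptimal arm $k$ that has such pulls up to time $T$, let $t_k$ be the time of the last one. By (10) and the choice of $r_0$, the total number of pulls of $k$ through time $t_k$ is at most $8\log(t_k)/\Delta_k^2$. These pulls therefore contribute at most

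$$\sum_k\frac{8\log t_k}{\Delta_k}\le8\log T\sum_{k=2}^K\frac1{\Delta_k}.\tag{12}$$

If $k$ is not sticky, the pull at $t_k$ belongs to a failed test, which blocks a malicious neighbor for the rest of the era. So each era contains $t_k$ for at most $d_{\rm mal}(i)$ non-sticky arms.

Suppose $T$ lies in era $z$, so that $2^z\le\log_2T$. Times in an era $z'<z$ satisfy $\log_2t\le2^{z'+1}$, and $\sum_{z'<z}2^{z'+1}\le2\log_2T$. The left side of (12) is thus also at most

$$8\log T\Big(\sum_{k\ne1\text{ sticky}}\frac1{\Delta_k}+3\max_{\mathcal U}\sum_{k\in\mathcal U}\frac1{\Delta_k}\Big),$$

where $\mathcal U$ ranges over sets of at most $d_{\rm mal}(i)$ suboptimal non-sticky arms. This expression is largest when the weight $3$ falls on the smallest gaps. Together with (12), it bounds the contribution by $8\Gamma_i\log T$.

Adding the contributions and using $W=\tilde O(W_i)$ proves (3). ∎
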